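\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,enumitem,cite}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\egen}{\epsilon_{\mathrm{gen}}}
\newcommand{\eexc}{\epsilon_{\mathrm{excess}}}
\newcommand{\qedwhite}{\hfill\ensuremath{\Box}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Black-Box Generalization without Smoothness:\\ Zeroth-Order Search Overfits, One-Bit Search Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how well \textit{Zeroth-order Stochastic Search} (ZoSS) generalizes on nonsmooth convex Lipschitz losses in high dimension. Nikolakakis, Haddadpour, Kalogerias and Karbasi left the nonsmooth case open. Suppose that ZoSS takes $T$ steps of size $\alpha$ on $n$ examples, with $K$ random directions per step, and that the dimension $d$ exceeds $K$ by a fixed power of $n$. For every budget $KT\ge dn$, the worst-case generalization error is $\widetilde\Theta(\alpha\sqrt{dT/K}+\alpha T/n)$. The lower bound concerns the population risk itself, holds for every batch size, and its first term exceeds that of gradient descent by a factor $\sqrt{d/K}$. Consequently, ZoSS with the best constant step size needs $\widetilde\Theta(dn^2)$ evaluations to reach excess risk $O(n^{-1/2})$, although $O(dn)$ suffice for that training error. The cause is the amplitude of the search noise, through which a convex loss can write the whole sample into the model. Rounding each finite difference to one random bit fixes this amplitude. We prove that a two-point method of this kind has generalization error $O(\alpha T/n)$, as SGD has on smooth losses, and reaches the optimal excess risk with $O(dn\log n)$ evaluations in every dimension.
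\end{abstract}
\textbf{Keywords:} Generalization Error, Zeroth-Order Optimization, Nonsmooth Convex Losses, Lower Bounds

\section{Introduction}
When gradients are unavailable, a model can still be trained by comparing the loss at nearby parameter values. For convex Lipschitz losses the cost of doing so is well understood: $Q$ finite differences along random directions give training error of order $\sqrt{d/Q}$~\cite{duchi,nesterov,shamir}. In high dimension, however, such a method returns to the same examples many times, so its training error need not reflect its risk on new data.

Nikolakakis et al.~\cite{source} began the study of this issue. They extended the stability analysis of SGD~\cite{bousquet,hardt} to Zeroth-order Stochastic Search (ZoSS), and recovered the bounds of SGD for \emph{smooth} losses after reducing the step size. Later work treats other estimators~\cite{liu} and federated training~\cite{chen}, and obtains excess risk $O(n^{-1/2})$ under smoothness; see~\cite{zeng} and the comparison there. The nonsmooth convex case, which includes the hinge and absolute losses, is posed as an open problem in~\cite[Section 6]{source}.

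For gradient methods, nonsmoothness changes the answer. Bassily et al.~\cite{bassily} showed that the stability of GD and SGD degrades from $\alpha T/n$ to $\alpha\sqrt T+\alpha T/n$. The extra term reflects actual overfitting, both for GD~\cite{amir,schliserman,livni} and for multi-pass SGD~\cite{vansover}. Moreover, every full-batch first-order method needs order $\epsilon^{-4}$ gradients to reach excess risk $\epsilon$ in high dimension~\cite{never}. These results do not decide what happens to ZoSS. Its natural step size is $\alpha=\sqrt{K/(dT)}$, so the term $\alpha\sqrt T$ tends to zero with $K/d$. The stability argument, in contrast, gives the bound $\alpha\sqrt{dT/K}$, which is vacuous at this step size. The discrepancy comes from the search noise, which is nearly isotropic. Isotropic noise of a prescribed size does not harm stability, so one might expect ZoSS to generalize well.

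We show that it can overfit almost as much as the stability bound allows. The size of the noise is not prescribed: it is proportional to the norm of the gradient. This single scalar is enough for a convex loss to steer the iterate to a point that encodes the training set. Our construction ends with a penalty of the type introduced by Feldman~\cite{feldman}. Recording the sample in auxiliary coordinates and then moving towards a bad point is an idea from lower bounds for gradient methods~\cite{schliserman,livni,burla}. The new part is the way the motion is produced, since overshooting a kink has a negligible effect at our step sizes.

The same observation suggests a remedy, namely an estimator whose norm does not depend on the data. We obtain one by randomized rounding of a random projection, a device familiar from local privacy~\cite{djw}, and we analyze it in Wasserstein distance. The closest earlier result is due to Gopi, Lee and Liu~\cite{gopi}. They proved Wasserstein stability of a regularized Gibbs distribution and sampled from it with function values. Their work already gives the optimal risk with $\widetilde O(dn)$ evaluations. What we add on this side is that a plain two-point search achieves it, without regularization or rejection sampling, and is stable at every iterate.

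\paragraph{Notation.} Norms are Euclidean unless marked otherwise, $x_+=\max\{x,0\}$, and $\gamma_d$ is the standard Gaussian measure on $\R^d$. The letters $c,C,n_0$ denote positive absolute constants that may change between occurrences. The symbol $\widetilde\Theta$ hides powers of $\log n$. We write $Q=KT$ for the number of finite differences in a run. Each one costs at most two evaluations of a batch loss.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l||c|c|}
\hline
\multicolumn{3}{|c|}{Nonsmooth Convex Losses}\\ \hline\hline
Algorithm & Generalization error & Cost of risk $O(n^{-1/2})$\\ \hline
GD~\cite{bassily,amir} & $\alpha\sqrt T+\alpha T/n$ & $\Theta(n^2)$ gradients\\ \hline
ZoSS (\textbf{this work}) & $\widetilde\Theta\big(\alpha\sqrt{dT/K}+\alpha T/n\big)$ & $\widetilde\Theta(dn^2)$ values\\ \hline
One-bit search (\textbf{this work}) & $O(\alpha T/n)$ & $O(dn\log n)$ values\\ \hline
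\end{tabular}
\caption{Worst-case bounds for $1$-Lipschitz losses and a constant step size. The ZoSS row assumes $d\ge4Kn^{30}$ and a small difference parameter, and its middle entry assumes $KT\ge dn$. The last two rows hold for every batch size.}\label{table}
\end{table}

\subsection{Contributions}
Our results are summarized in Table~\ref{table}.
\begin{itemize}[leftmargin=12pt]
\item We prove a lower bound on the generalization error and the population risk of ZoSS (Theorem~\ref{thm:lower}). At the natural step size and with $Q=dn$, the training error is $O(n^{-1/2})$. Yet the risk of the output can exceed that of the \emph{untrained} model by $c/\log^4n$.
\item We match this bound from above (Theorem~\ref{thm:upper} and Corollary~\ref{cor:tight}). For $dn\le Q\le dn^2$, the excess risk at the best step size is $\widetilde\Theta((d/Q)^{1/4})$. This is the square root of the achievable training error.
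\item We show that one-bit search pays neither for nonsmoothness nor for dimension in its generalization error (Theorem~\ref{thm:bit}). Its excess risk is $O(\sqrt{d\log n/Q}+n^{-1/2})$, even if only the total training loss can be evaluated.
\end{itemize}

\section{Problem Statement}
Let $S=(z_1,\dots,z_n)$ be drawn i.i.d.\ from $\mc D$, and set
\[
R(w)=\E_{Z\sim\mc D}f(w,Z),\qquad R_S(w)=\frac1n\sum_{i=1}^nf(w,z_i).
\]
Let $\mc F$ be the class of pairs $(f,\mc D)$ such that each $f(\cdot,z)$ is convex and $1$-Lipschitz on $\R^d$ and $\E|f(0,Z)|<\infty$. All algorithms start at the origin. We write $\mc F_0\subset\mc F$ for the pairs whose losses are differentiable at that one point. For an output $W$, define
\[
\egen=\E[R(W)-R_S(W)],\qquad \eexc=\E R(W)-\min_{\|w\|\le1}R(w).
\]
Other Lipschitz constants and radii follow by scaling. If $w^*$ attains the minimum, then
\begin{equation}\label{eq:split}
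\eexc=\egen+\E[R_S(W)-R_S(w^*)].
\end{equation}

Call $S$ and $S'$ neighbors if they differ in one entry, and let $W,W'$ be the corresponding outputs. If $|\E f(W,z)-\E f(W',z)|\le\epsilon$ for all neighbors and all $z$, then $\egen\le\epsilon$~\cite[Theorem 2.2]{hardt}. This condition involves only the laws of $W$ and $W'$. On $\mc F$ it therefore suffices to prove $\E\|W-W'\|\le\epsilon$ under \emph{some} coupling.

We also use standard facts about Gaussian smoothing~\cite{nesterov}. Let $F$ be convex and $1$-Lipschitz, let $U\sim\gamma_d$, and put $F_\mu(w)=\E F(w+\mu U)$. Then $F_\mu$ is convex and $1$-Lipschitz, and
\begin{equation}\label{eq:smooth}
F\le F_\mu\le F+\mu\sqrt d,\qquad \nabla F_\mu(w)=\E\Big[\frac{F(w+\mu U)-F(w)}{\mu}\,U\Big].
\end{equation}
Testing this identity against a unit vector shows that $\nabla F_\mu$ is $(1/\mu)$-Lipschitz. By co-coercivity,
\begin{equation}\label{eq:coco}
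\ip{\nabla F_\mu(w)-\nabla F_\mu(w')}{w-w'}\ge\mu\|\nabla F_\mu(w)-\nabla F_\mu(w')\|^2 .
\end{equation}

\section{Zeroth-Order Stochastic Search (ZoSS)}
For a nonempty multiset $J$ of indices, let $f_J$ be the average of $f(\cdot,z_i)$ over $i\in J$. ZoSS starts at $W_0=0$ and iterates
\begin{equation}\label{eq:zoss}
W_{t+1}=W_t-\alpha G_t,\qquad G_t=\frac1K\sum_{k=1}^K\frac{f_{J_{t,k}}(W_t+\mu U_{t,k})-f_{J_{t,k}}(W_t)}{\mu}\,U_{t,k},
\end{equation}
where the $U_{t,k}\sim\gamma_d$ are independent. The batches of step $t$ are independent of the data, the directions and the past, and satisfy $\E f_{J_{t,k}}=R_S$. Within a step they may depend on each other. This covers the single-example rule of~\cite{source}, its mini-batch rule (with $K$ counting all directions of a step), and full-batch evaluation $f_J=R_S$. The output is either $W_T$ or $\bar W_T=\frac1T\sum_{t<T}W_t$.

\subsection{One-Bit Search}
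Fix $\mu>0$, a spacing $0<\mu'\le\mu/(4nd)$, and $B=4\sqrt{\log(8n)}$. At step $t$, draw a batch $J_t$ as above and independent $U_t,V_t\sim\gamma_d$. Compute
\[
\Delta_t=\frac{f_{J_t}(W_t+\mu V_t+\mu'U_t)-f_{J_t}(W_t+\mu V_t-\mu'U_t)}{2\mu'} .
\]
The use of two perturbation scales follows~\cite{duchi}, and the symmetric difference follows~\cite{shamir}. Let $\mathrm{clip}$ denote projection onto $[-\frac12,\frac12]$. Draw a sign $\beta_t\in\{-1,1\}$ with conditional mean $\mathrm{clip}(\Delta_t/B)$, and set
\begin{equation}\label{eq:bit}
W_{t+1}=W_t-\alpha_tB\beta_tU_t .
\end{equation}
The data affect the orientation of this step and never its length.

\subsection{Optimization Error in Zeroth-Order Methods}
The rate $\sqrt{d/Q}$ is optimal for stochastic two-point feedback~\cite{duchi,shamir}. Even with exact values, minimizing a convex Lipschitz function on the unit ball to accuracy $\epsilon$ takes $d\min\{d,\epsilon^{-2}\}$ queries, up to logarithms~\cite{kerger,zhang}. We use these facts only as benchmarks. If single examples are accessible, one pass over the data with about $d$ directions per example avoids the problem of reuse. Our lower bound concerns runs that revisit the data, as happens when $K\ll d$ or when only $R_S$ can be evaluated.

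\section{Main Results}
We first establish stability of one-bit search, and then state the generalization bounds for both algorithms.

\subsection{Stability Analysis}
The usual analysis gives two runs the same random directions. Their steps then differ by a multiple of a vector of length $\sqrt d$. We instead couple the laws of the two steps optimally. The next lemma shows that this costs no factor of $d$.

\begin{lemma}[Dimension-Free Coupling]\label{lem:couple}
Let $h,h':\R^d\to[-\frac12,\frac12]$ have mean zero under $\gamma_d$. There is a coupling of $\zeta\sim(1+h)\gamma_d$ and $\zeta'\sim(1+h')\gamma_d$ with $\E\|\zeta-\zeta'\|^2\le12\|h-h'\|^2_{L^2(\gamma_d)}$.
\end{lemma}

The law of a random sign is determined by its mean. Rounding therefore averages out both the batch and the perturbation $V_t$, as follows.

\begin{lemma}[Law of a Rounded Step]\label{lem:law}
Given $S$ and $W_t=w$, the vector $\zeta=\beta_tU_t$ has law $(1+h)\gamma_d$, where $h(u)=\E[\mathrm{clip}(\Delta_t/B)\mid U_t=u]$ is odd. For a loss in $\mc F$ and $g=\nabla R_{S,\mu}(w)$,
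\[
\|Bh-\ip g\cdot\|_{L^2(\gamma_d)}\le\frac1{2n},\qquad\|B\,\E\zeta-g\|\le\frac1{2n}.
\]
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:couple}. Together they give the growth recursion.

\begin{lemma}[One-Bit Stability $|$ Nonsmooth Convex Loss]\label{lem:stab}
Consider a loss in $\mc F$, and suppose that $\alpha_t\le\mu/12$ for all $t$. The runs of~\eqref{eq:bit} on neighbors $S,S'$ can be coupled so that, for all $T$,
\[
\big(\E\|W_T-W_T'\|^2\big)^{1/2}\le\frac{15}n\sum_{t<T}\alpha_t .
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:stab}.}
Condition on $W_t=w$ and $W'_t=w'$, and couple $\zeta,\zeta'$ optimally for the squared distance. Such couplings can be chosen measurably~\cite[Corollary 5.22]{villani}. Put $\Lambda=\nabla R_{S,\mu}(w)-\nabla R_{S,\mu}(w')$. The gradients of $R_{S,\mu}$ and $R_{S',\mu}$ differ by at most $2/n$ everywhere. Lemmas~\ref{lem:couple} and~\ref{lem:law} thus give
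\[
\|B\,\E[\zeta-\zeta']-\Lambda\|\le\frac3n,\qquad B^2\,\E\|\zeta-\zeta'\|^2\le12\Big(\|\Lambda\|+\frac3n\Big)^2 .
\]
Expanding the square and using~\eqref{eq:coco},
\begin{align*}
\E\|W_{t+1}-W'_{t+1}\|^2&\le\|w-w'\|^2-2\alpha_t\mu\|\Lambda\|^2+\frac{6\alpha_t}n\|w-w'\|+24\alpha_t^2\Big(\|\Lambda\|^2+\frac9{n^2}\Big)\\
&\le\Big(\|w-w'\|+\frac{15\alpha_t}n\Big)^2 .
\end{align*}
Minkowski's inequality and induction on $t$ finish the proof.\qedwhite

\subsection{Generalization Error Bounds}
Our main result is the following lower bound, which we prove in Section~\ref{sec:lower}.

\begin{theorem}[ZoSS $|$ Lower Bound]\label{thm:lower}
Let $n\ge n_0$, $\min\{T,d/K\}\ge n^{30}$ and $\alpha>0$. There is a pair $(f,\mc D)\in\mc F_0$, with $f\ge0$ and $\mc D$ uniform on $2n$ points, for which the following holds. For every batch rule, every $0<\mu\le\alpha/K$, and each output $W\in\{W_T,\bar W_T\}$ of~\eqref{eq:zoss},
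\[
\min\big\{\egen,\ \E R(W)-R(0)\big\}\ \ge\ c\,\alpha\min\bigg\{\frac{\sqrt{dT/K}}{\log^2n},\ \frac{T}{\sqrt n\,\log^4n}\bigg\}.
\]
\end{theorem}

The matching upper bound adapts the argument of Bassily et al.~\cite{bassily}; see Appendix~\ref{app:upper}. We state it for $\mu\downarrow0$, because a forward difference taken across a kink can be of order $\sqrt d$.

\begin{theorem}[ZoSS $|$ Upper Bound]\label{thm:upper}
Let $(f,\mc D)\in\mc F_0$ and $K\le d$. For both outputs, $\egen$ and $\eexc$ converge as $\mu\downarrow0$, and
\[
\lim_{\mu\downarrow0}\egen\le4\alpha\sqrt{\frac{dT}K}+\frac{4\alpha T}n,\qquad
\lim_{\mu\downarrow0}\E\Big[R_S(\bar W_T)-\min_{\|w\|\le1}R_S(w)\Big]\le\frac1{2\alpha T}+\frac{3\alpha d}{2K}.
\]
\end{theorem}

Let $\egen^*(\alpha)$ and $\eexc^*(\alpha)$ be the suprema over $\mc F_0$ of the limiting errors of $\bar W_T$, for any fixed batch rule.

\begin{corollary}[ZoSS $|$ Tight Rates]\label{cor:tight}
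Let $n\ge n_0$ and $d\ge4Kn^{30}$.
\begin{enumerate}[label=(\alph*)]
\item If $Q\ge dn$, then for every $\alpha>0$,
\[
c\bigg(\frac{\alpha\sqrt{dT/K}}{\log^4n}+\frac{\alpha T}n\bigg)\le\egen^*(\alpha)\le4\bigg(\alpha\sqrt{\frac{dT}K}+\frac{\alpha T}n\bigg).
\]
\item For every $Q$,
\[
c\min\bigg\{\frac{(d/Q)^{1/4}}{\log n},\ \frac{n^{-1/4}}{\log^2n}\bigg\}\le\inf_{\alpha>0}\eexc^*(\alpha)\le C\bigg(\Big(\frac dQ\Big)^{1/4}+\frac1{\sqrt n}\bigg).
\]
\end{enumerate}
\end{corollary}
In particular, excess risk $O(n^{-1/2})$ requires $Q=\Omega(dn^2/\log^4n)$, and $Q=dn^2$ suffices. The proof gives both lower bounds for each fixed $\mu\le\alpha/K$ as well.

\paragraph{Proof of Corollary~\ref{cor:tight}.}
(a) The condition $Q\ge dn$ implies $T\ge n^{30}$ and $T/\sqrt n\ge\sqrt{dT/K}$, so Theorem~\ref{thm:lower} gives the first term of the lower bound. For the second, take $f(w,z)=zw_1$ with $z$ uniform on $\{-1,1\}$. If $\bar z$ is the sample mean, then $\E[W_t\mid S]=-\alpha t\bar ze_1$. Hence $\egen=\alpha(T-1)/(2n)$. The upper bound is Theorem~\ref{thm:upper}.

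(b) For $Q\ge d$, the upper bound follows from~\eqref{eq:split} and Theorem~\ref{thm:upper} with $\alpha T=(\sqrt{d/Q}+1/n)^{-1/2}$. For $Q<d$, let $\alpha\to0$.

For the lower bound, suppose first that $Q\le d/4$, and take $f(w,z)=\|w-e_1\|$. The output lies in the span of $Q$ Gaussian vectors, so $\eexc\ge1-\sqrt{Q/d}\ge1/2$. Otherwise $T\ge n^{30}$. The loss $-\lambda w_1$ with $\lambda=\min\{1,1/(2\alpha T)\}$ has $\eexc\ge\lambda-\lambda^2\alpha T\ge\lambda/2$. If $\lambda=1$ we are done. If not, then $\eexc^*(\alpha)\ge1/(4\alpha T)$. Multiplying this by the bound of Theorem~\ref{thm:lower} gives
\[
\eexc^*(\alpha)^2\ge c\min\bigg\{\frac{\sqrt{d/Q}}{\log^2n},\ \frac1{\sqrt n\,\log^4n}\bigg\},
\]
as claimed.\qedwhite

\medskip
For one-bit search, the term responsible for these rates is absent.

\begin{theorem}[One-Bit Search $|$ Any Dimension and Batch Size]\label{thm:bit}
Let $(f,\mc D)\in\mc F$ and $\alpha_t\le\mu/12$. Both outputs of~\eqref{eq:bit} satisfy $\egen\le\frac{15}n\sum_{t<T}\alpha_t$. If $\alpha_t=\alpha=(B\sqrt{dT}+T/\sqrt n)^{-1}$ and $\mu=12\alpha$, then $\bar W_T$ satisfies
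\[
\eexc\le8\sqrt{\frac{d\log(8n)}T}+\frac{18}{\sqrt n}.
\]
\end{theorem}

\paragraph{Proof of Theorem~\ref{thm:bit}.}
The first claim follows from Lemma~\ref{lem:stab}. For the second, fix $S$ and let $m_t$ be the conditional mean of $B\beta_tU_t$. Lemma~\ref{lem:law} and~\eqref{eq:smooth} give $\|m_t\|\le3/2$ and
\[
\ip{m_t}{W_t-w^*}\ge R_S(W_t)-R_S(w^*)-\mu\sqrt d-\frac{\|W_t-w^*\|}{2n}.
\]
Each vector $B\beta_tU_t$ has second moment $B^2d$. Splitting $W_t$ into its drift and a martingale, we get
\[
\E\|W_t-w^*\|\le1+\tfrac32\alpha T+\alpha B\sqrt{dT}\le4\sqrt n .
\]
Now expand $\|W_{t+1}-w^*\|^2$, sum over $t$, and use convexity:
\[
\E R_S(\bar W_T)-R_S(w^*)\le\frac1{2\alpha T}+\frac{\alpha B^2d}2+12\alpha\sqrt d+\frac2{\sqrt n}\le2B\sqrt{\frac dT}+\frac3{\sqrt n}.
\]
The last step uses $B^2\ge12$. Since $\egen\le15\alpha T/n\le15/\sqrt n$, the claim follows from~\eqref{eq:split}.\qedwhite

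\section{Overfitting of ZoSS}\label{sec:lower}
This section proves Theorem~\ref{thm:lower}. The model has four blocks of coordinates.
\begin{itemize}[leftmargin=12pt]
\item A block $q$ drifts along the vector of empirical frequencies. It records both the sample and the elapsed time.
\item A scalar $y$ stays near a kink. The slope of the kink, and hence the amplitude of the search noise, is switched between a high and a low value.
\item A high-dimensional block $x$ absorbs the noise. Its radius grows when the amplitude is high and shrinks when it is low. The switch makes this radius follow a path specified by $q$.
\item A block $u$ follows a convex gradient flow whose only input is that radius. The path is chosen so that this flow writes down a codeword for the sample.
\end{itemize}
The loss then penalizes this codeword on every example outside the sample.

Throughout, $n\ge n_0$, $N=2n$, and $\mc D$ is uniform on $[N]$. Let $A$ be the least integer with $D:=2^A\ge400N$. Choose words $\sigma(E)\in\{0,1\}^D$, one for each $E\subseteq[N]$, such that
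\begin{equation}\label{eq:code}
\|\sigma(E)\|^2\ge0.45D,\qquad\ip{\sigma(E)}{\sigma(E')}\le0.3D\quad(E\ne E').
\end{equation}
By Hoeffding's inequality, random words violate~\eqref{eq:code} with probability at most $4^Ne^{-D/200}<1$.

\subsection{Writing a Word with One Scalar Input}
Write $u=(r,v)\in\R^A\times\R^D$, and index the coordinates of $v$ by $j\in\{-1,1\}^A$. The vector $r$ will hold an address and $v$ the word. Put $I=2A+1$ and $\eta=1/(100I^3)$. Define the convex functions
\[
\psi_0=0,\qquad\psi_{2k-1}=-r_k,\quad\psi_{2k}=r_k\quad(1\le k\le A),\qquad\psi_I=\max_j\big(\ip jr-v_j\big),
\]
and combine them into
\begin{equation}\label{eq:Psi}
\Psi(\rho,u)=\rho+\max_{0\le i\le I}\Big\{\frac iI\Big(\rho-\frac52\Big)-\frac{i^2}{2I^2}+\eta\,\psi_i(u)\Big\}.
\end{equation}
The function $\Psi$ is jointly convex and $1$-Lipschitz in $u$. Its slopes in $\rho$ lie in $[1,2]$, and $\Psi\ge\rho$. Set $s_*=1+7AD/\eta=\Theta(n\log^4n)$.

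\begin{lemma}[Scalar Control]\label{lem:memory}
For each $\sigma\in\{0,1\}^D$ there are a $\frac18$-Lipschitz path $\rho^\sigma:[0,\infty)\to[2,4]$ and a $1$-Lipschitz path $u^\sigma=(r^\sigma,v^\sigma)$ such that:
\begin{enumerate}[label=(\roman*)]
\item $u^\sigma(0)=0$, and $-\dot u^\sigma(s)\in\partial_u\Psi(\rho^\sigma(s),u^\sigma(s))$ for almost every $s$;
\item $0\le v^\sigma(s)\le\sigma/2$ coordinatewise, and $v^\sigma(s)=\sigma/2$ for $s\ge s_*$;
\item on $[0,1]$, $\rho^\sigma$ equals a constant $\rho_0$ independent of $\sigma$, and $\Psi(\rho_0,0)=\rho_0$.
\end{enumerate}
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:memory}.}
We construct $u^\sigma$ first. To \emph{run $i$ for $\lambda$} means to move with velocity in $-\eta\,\partial\psi_i(u)$ during a time $\lambda/\eta$. Stay at $u=0$ until time $1$, which amounts to running $0$. Then process the addresses $j$ one at a time, as follows. At the start of each round, $r\in[-1,1]^A$.
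\begin{enumerate}
\item For $k=1,\dots,A$, put $\theta=(j_k-r_k)/2$. Run $2k-1$ for $2+\theta$, and then run $2k$ for $2-\theta$. This sets $r_k=j_k$.
\item Run $I$ for $\sigma_j/2$, with velocity $\eta(-j,e_j)$. During this run, $r=(1-\lambda)j$ and $v_j=\lambda$ with $\lambda\le1/2$. For $j'\ne j$ we have $\ip{j-j'}r\ge1\ge v_j-v_{j'}$. So $j$ attains the maximum in $\psi_I$, and the velocity is admissible.
\item Run $2A,2A-1,\dots,1$, each for $1$. The net displacement is zero.
\end{enumerate}
After the last address, run $0$ forever. A round lasts at most $7A/\eta$, which proves (ii). The speed is at most $\eta\sqrt{A+1}\le1$. Along the path, $|r_k|\le3$ and $0\le v_j\le1/2$, so $|\psi_i|\le2I$ for all $i$.

It remains to choose $\rho^\sigma$ so that the running index attains the maximum in~\eqref{eq:Psi}. Term $i$ of that maximum exceeds term $i-1$ by $(\rho-b_i(u))/I$, where
\[
b_i(u)=\frac52+\frac{i-1/2}I-\eta I\big(\psi_i(u)-\psi_{i-1}(u)\big),\qquad1\le i\le I .
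\]
Along the path the last summand is at most $1/(25I)$ in absolute value. Hence $5/2<b_1<\dots<b_I<7/2$. Index $i$ is therefore maximal when $b_i\le\rho\le b_{i+1}$, with the conventions $b_0=-\infty$ and $b_{I+1}=\infty$.

While running $0$, set $\rho^\sigma=b_1(u^\sigma)$. While running $I$, set $\rho^\sigma=b_I(u^\sigma)$. While running any other $i$, set
\[
\rho^\sigma=(1-\pi)\,b_i(u^\sigma)+\pi\,b_{i+1}(u^\sigma),
\]
where $\pi$ moves linearly from $0$ to $1$ in step 1 and from $1$ to $0$ in step 3. These pieces join continuously, and (i) and (iii) hold. Runs in steps 1 and 3 last at least $1/\eta$, so $|\dot\pi|\le\eta$. Each $b_i(u^\sigma)$ changes at rate at most $2\eta^2I(A+1)\le\eta$. Thus $\rho^\sigma$ is $2\eta$-Lipschitz.\qedwhite

\subsection{The Loss}
We work in rescaled units, and return to a $1$-Lipschitz loss at the end. Let $\kappa\le1/240$ be a small absolute constant, fixed in Lemma~\ref{lem:diff}. Set
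\begin{equation}\label{eq:param}
\tau=20s_*,\quad a=\frac\tau T,\quad d_0=\Big\lfloor\min\Big\{\frac d2,\frac{120\kappa^2KT}\tau\Big\}\Big\rfloor,\quad H^2=\frac{120K}{a\,d_0},\quad M=n^8,\quad\delta=n^{-20}.
\end{equation}
Here $a$ is the rescaled step size and $\tau$ is the total time. The rescaled difference parameter is any $0<\nu\le2aH/K$. For $n\ge n_0$, the hypotheses of Theorem~\ref{thm:lower} give
\begin{equation}\label{eq:small}
\tau\le n^2,\qquad d_0\ge Kn^{28},\qquad\kappa H\ge1,\qquad aH^2+H\nu\le Cn^{-28},\qquad\nu d_0\le1 .
\end{equation}

Let $\mc X\subset\R^N$ consist of all points $sp$, where $0\le s\le\tau$ and $p$ is the frequency vector of a sample of size $n$. On $\mc X$ define the target radius $\varrho(sp)=\rho^{\sigma(\operatorname{supp}p)}(s)$.

This function is $n^2$-Lipschitz. To see this, let $q=sp$ and $q'=s'p'$. Summing coordinates gives $|s-s'|\le\sqrt N\|q-q'\|$. If $p=p'$ or $\min\{s,s'\}\le1$, then $|\varrho(q)-\varrho(q')|\le|s-s'|$ by Lemma~\ref{lem:memory}. Otherwise
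\[
\frac1n\le s\|p-p'\|\le(1+\sqrt N)\|q-q'\|,
\]
while $|\varrho(q)-\varrho(q')|\le2$.

Next we approximate $2\varrho$ by a difference of convex functions. The two functions
\[
\Phi_\pm(q)=\max_{q'\in\mc X}\Big\{M\ip{q'}q-\frac M2\|q'\|^2\pm\varrho(q')\Big\}
\]
are convex and $M\tau$-Lipschitz on $\R^N$. Fix $q^*\in\mc X$. Completing the square and using the Lipschitz bound on $\varrho$,
\[
-\frac M2\|q-q^*\|^2\le\Phi_\pm(q)-\frac M2\|q\|^2\mp\varrho(q^*)\le n^2\|q-q^*\|+\frac{n^4}{2M}.
\]
It follows that
\begin{equation}\label{eq:dc}
|\Phi_+(q)-\Phi_-(q)-2\varrho(q^*)|\le M\|q-q^*\|^2+n^{-4}.
\end{equation}

For $z\in[N]$, let $\mc C_z$ be the convex hull of the boxes $\{v:0\le v\le\sigma(E)/2\}$ over all $E\ni z$. Put
\[
P_z(v)=\min_{v'\in\mc C_z}\sqrt{1+\|v-v'\|^2}-1,\qquad\rho(x)=\sqrt{1+\|x\|^2}\quad(x\in\R^{d_0}).
\]
The function $\rho$ is convex and $1$-Lipschitz, with $1$-Lipschitz gradient. So is $P_z$, since infimal convolution with the indicator of a compact convex set preserves these properties.

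The rescaled loss at $\omega=(y,q,u,x)\in\R\times\R^N\times\R^{A+D}\times\R^{d_0}$ is
\begin{equation}\label{eq:loss}
\begin{split}
\phi(\omega,z)={}&(\tau-q_z)_++\Psi(\rho(x),u)+\kappa HP_z(v)+\kappa H|y|\\
&+\max\big\{H|y|+\delta\Phi_+(q),\ \delta\Phi_-(q)+2\delta\rho(x)\big\}.
\end{split}
\end{equation}
It uses fewer than $d$ coordinates and ignores the rest. It is nonnegative, convex and $2H$-Lipschitz. Its last term equals $\delta\Phi_-(q)+2\delta\rho(x)+(H|y|+\delta\Gamma(\omega))_+$, where
\[
\Gamma(\omega)=\Phi_+(q)-\Phi_-(q)-2\rho(x).
\]
By~\eqref{eq:dc}, the sign of $\Gamma$ indicates whether $\rho(x)$ is below or above its target. The next lemma, proved in Appendix~\ref{app:aux}, shows that this sign sets the amplitude of the noise.

\begin{lemma}[Noise Amplitude]\label{lem:diff}
Fix $\omega$ and a batch $J$. Let $\Delta=(\phi_J(\omega+\nu U)-\phi_J(\omega))/\nu$ with $U\sim\gamma_d$. If $\kappa$ is small enough, then $(\E\Delta^8)^{1/8}\le CH$, and:
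\begin{enumerate}[label=(\roman*)]
\item if $\Gamma(\omega)\ge0$, then $\E\Delta^2\ge H^2/4$;
\item if $\Gamma(\omega)<0$ and $H(|y|+2\nu)\le\kappa^2\delta|\Gamma(\omega)|$, then $\E\Delta^2\le H^2/240$.
\end{enumerate}
\end{lemma}

\subsection{Dynamics of ZoSS}
Choose $x^\circ$ with $\rho(x^\circ)=\rho_0$. Convex functions are differentiable almost everywhere, so there is a point $\omega_0$ within distance $a$ of $(0,0,0,x^\circ)$ at which all $\phi(\cdot,z)$ are differentiable. Let $\omega_t=(y_t,q_t,u_t,x_t)$ be the iterates of ZoSS on $\phi$, started at $\omega_0$, with step size $a$ and difference parameter $\nu$.

Fix an arbitrary sample $S$. Let $p$ be its frequency vector, $\phi_S$ its empirical loss, and $\sigma=\sigma(\operatorname{supp}p)$. Write $\E_t$ for expectation given the past, and $G_t^y,G_t^q,G_t^u,G_t^x$ for the blocks of $G_t$. By~\eqref{eq:smooth}, $\E_tG_t=\nabla\phi_{S,\nu}(\omega_t)$. By Lemma~\ref{lem:diff} and the Cauchy--Schwarz inequality,
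\begin{equation}\label{eq:dir}
\E_t\ip{G_t}{\theta}^2\le CH^2\|\theta\|^2\qquad\text{for every vector $\theta$ determined by the past.}
\end{equation}
We control the blocks $q$ and $u$ with the following comparison, also proved in Appendix~\ref{app:aux}.

\begin{lemma}[Tracking a Convex Flow]\label{lem:track}
Let $\theta^*$ be a $1$-Lipschitz path on $[0,\tau]$ with $-\dot\theta^*(s)\in\partial F_s(\theta^*(s))$ almost everywhere, where each $F_s$ is convex. Let $\theta_{t+1}=\theta_t-aY_t$ and $\|\theta_0-\theta^*(0)\|\le a$. Suppose that there are differentiable convex functions $\chi_t$, determined by the past, and numbers $b\le1\le V$ and $\xi$, such that
\[
\|\E_tY_t-\nabla\chi_t(\theta_t)\|\le b,\qquad\E_t\|Y_t\|^2\le V^2,\qquad\E\sup_{at\le s\le at+a}\|\chi_t-F_s\|_\infty\le\xi .
\]
Then $\E\|\theta_t-\theta^*(at)\|^2\le C(\tau\xi+\tau aV^2+\tau^2b^2)$ for all $t\le T$.
\end{lemma}

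\begin{lemma}[ZoSS Follows the Prescribed Path]\label{lem:follow}
For every $t\le T$,
\[
\E\|q_t-atp\|^2\le Cn^{-16},\qquad\E|\rho(x_t)-\rho^\sigma(at)|\le Cn^{-3},\qquad\E\|u_t-u^\sigma(at)\|^2\le Cn^{-1}.
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:follow}.}
We treat the blocks in the order $q,y,x,u$. Each step uses only the earlier ones.

\medskip\noindent\textit{The block $q$.} The path $s\mapsto sp$ is a subgradient flow of $F(q)=\sum_zp_z(\tau-q_z)_+$ on $[0,\tau]$. Apply Lemma~\ref{lem:track} with $\chi_t$ the Gaussian smoothing of $F$, and with $\xi=\nu$, $b=\delta M\tau\le n^{-10}$ and $V^2=CH^2N$. The first claim follows from~\eqref{eq:small}.

\medskip\noindent\textit{The block $y$.} With the other coordinates fixed, $\phi$ is $\kappa H|y|$ plus an even convex function of $y$. Smoothing preserves evenness and convexity. Hence $y_t\,\E_tG^y_t\ge\kappa H(|y_t|-\nu)$, and
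\[
\E y_{t+1}^2\le\E y_t^2-2a\kappa H(\E|y_t|-\nu)+Ca^2H^2 .
\]
Summing over $t$ gives
\begin{equation}\label{eq:y}
\frac1T\sum_{t<T}H\,\E|y_t|\le H\nu+CaH^2\le Cn^{-28}.
\end{equation}

\medskip\noindent\textit{The block $x$.} Put $\varepsilon=n^{-3}$. Call step $t$ \emph{good} if
\[
M\|q_t-atp\|^2\le\varepsilon/20\qquad\text{and}\qquad H(|y_t|+2\nu)\le\kappa^2\delta\varepsilon/10 .
\]
Markov's inequality, the first claim and~\eqref{eq:y} show that
\begin{equation}\label{eq:bad}
\frac1T\sum_{t<T}\P(t\text{ is not good})\le Cn^{-5}.
\end{equation}
Let $e_t=\rho(x_t)^2-\rho^\sigma(at)^2$. Since $(\rho^\sigma)^2$ is $1$-Lipschitz,
\begin{equation}\label{eq:incr}
e_{t+1}-e_t=-2a\ip{x_t}{G^x_t}+a^2\|G^x_t\|^2+a\vartheta_t,\qquad|\vartheta_t|\le1 .
\end{equation}

Consider the first term. Wherever $\phi_J$ is differentiable, its gradient in $x$ is $\lambda\nabla\rho(x)$ with $1\le\lambda\le3$. As $\nabla\rho$ is $1$-Lipschitz,
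\[
\frac{\|x_t\|^2}{\rho(x_t)}-3\nu\sqrt{d_0}\,\|x_t\|\le\ip{x_t}{\E_tG_t^x}\le3\|x_t\| .
\]
This inner product is therefore always at least $-1$. It is at least $1$ when $e_t>0$, since then $\|x_t\|^2\ge3$. It is at most $12$ when $e_t<0$, since then $\|x_t\|^2\le15$.

For the second term, condition also on the batches. Then $G^x_t$ is an average of $K$ independent vectors $Y_k=\Delta_kU^x_k$, with $\Delta_k$ as in Lemma~\ref{lem:diff}. That lemma and the Cauchy--Schwarz inequality give
\[
\big|\E\|Y_k\|^2-d_0\E\Delta_k^2\big|\le CH^2\sqrt{d_0},\qquad\E\|Y_k\|^4\le CH^4d_0^2 .
\]
Also $\|\E Y_k\|\le3$. Since $aH^2d_0/K=120$, we obtain
\begin{equation}\label{eq:heat}
a\,\E_t\|G^x_t\|^2=\frac{120}K\sum_{k=1}^K\frac{\E_t\Delta_k^2}{H^2}+O(n^{-14}),\qquad a^2\,\E_t\|G^x_t\|^4\le C .
\end{equation}
The second bound uses the inequality $\E\|\sum_kZ_k\|^4\le3K^2\max_k\E\|Z_k\|^4$ for independent centered vectors, which follows by expanding the fourth power.

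We claim that at a good step with $|e_t|>\varepsilon$, the drift of $e_t$ points towards zero. At a good step,~\eqref{eq:dc} gives
\[
\big|\Gamma(\omega_t)-2\big(\rho^\sigma(at)-\rho(x_t)\big)\big|\le\varepsilon/10 .
\]
\begin{itemize}[leftmargin=12pt]
\item If $e_t<-\varepsilon$, then $\rho^\sigma(at)-\rho(x_t)\ge\varepsilon/8$, so $\Gamma(\omega_t)>0$. Lemma~\ref{lem:diff}(i) and~\eqref{eq:heat} give $\E_t[e_{t+1}-e_t]\ge a(-24+29-1)>0$.
\item If $e_t>\varepsilon$, then $\rho(x_t)-\rho^\sigma(at)\ge\varepsilon/9$, so $\Gamma(\omega_t)\le-\varepsilon/10$. Lemma~\ref{lem:diff}(ii) and~\eqref{eq:heat} give $\E_t[e_{t+1}-e_t]\le a(-2+1+1)=0$.
\end{itemize}
At an arbitrary step, the same estimates give $\operatorname{sign}(e_t)\,\E_t[e_{t+1}-e_t]\le Ca$ and $\E_t\|x_{t+1}\|^2\le\|x_t\|^2+Ca$. The latter implies $\E\|x_t\|^2\le C\tau$. By~\eqref{eq:dir}, \eqref{eq:incr} and~\eqref{eq:heat}, it follows that $\E(e_{t+1}-e_t)^2\le Ca^2H^2\tau$.

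Let $\mc V$ be the even function with $\mc V(0)=0$ and $\mc V'(e)=\min\{1,(e/\varepsilon-1)_+\}$ for $e\ge0$. It vanishes on $[-\varepsilon,\varepsilon]$, satisfies $\mc V(e)\ge|e|-2\varepsilon$, and has a $(1/\varepsilon)$-Lipschitz derivative. The drift estimates yield
\[
\E\mc V(e_{t+1})\le\E\mc V(e_t)+Ca\,\P(t\text{ is not good})+Ca^2H^2\tau/\varepsilon .
\]
We have $\mc V(e_0)=0$, since $|e_0|\le9a$. Summing and using~\eqref{eq:small} and~\eqref{eq:bad},
\[
\E|e_t|\le2\varepsilon+C\tau n^{-5}+CaH^2\tau^2/\varepsilon\le Cn^{-3}.
\]
This proves the second claim, because $|\rho(x_t)-\rho^\sigma(at)|\le|e_t|$.

\medskip\noindent\textit{The block $u$.} Let $F_s(u)=\Psi(\rho^\sigma(s),u)+\kappa H\sum_zp_zP_z(v)$. If $p_z>0$, then $v^\sigma(s)\in\mc C_z$, so $v^\sigma(s)$ minimizes $P_z$. By Lemma~\ref{lem:memory}, $u^\sigma$ is therefore a subgradient flow of $F_s$. Moreover, $\E_tG_t^u=\nabla\chi_t(u_t)$, where
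\[
\chi_t(u)=\E_U\Big[\Psi\big(\rho(x_t+\nu U^x),u+\nu U^u\big)+\kappa H\sum_zp_zP_z(v+\nu U^v)\Big].
\]
For $at\le s\le at+a$,
\[
\|\chi_t-F_s\|_\infty\le2\big(|\rho(x_t)-\rho^\sigma(at)|+a+\nu\sqrt{d_0}\big)+H\nu\sqrt{A+D}.
\]
So Lemma~\ref{lem:track} applies with $\xi=Cn^{-3}$, $b=0$ and $V^2=CH^2D$. It gives the third claim.\qedwhite

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Let $\bar\omega$ be the output, last or averaged, and let $\bar q,\bar v$ be its blocks. Let $\bar sp$ and $v^*$ be the same convex combinations of the points $atp$ and $v^\sigma(at)$. Lemma~\ref{lem:follow} gives $\E\|\bar q-\bar sp\|\le1$ and $\E\|\bar v-v^*\|\le1$. At least $9/10$ of the weight falls on times $at\ge s_*$. Hence
\[
0.45\,\sigma\le v^*\le\sigma/2 .
\]

If $z$ occurs in $S$, then $v^*\in\mc C_z$ and $P_z(v^*)=0$. If $z$ does not occur in $S$, then~\eqref{eq:code} gives $\ip\sigma{v'}\le0.15D$ for all $v'\in\mc C_z$, whereas $\ip\sigma{v^*}\ge0.2D$. In that case $P_z(v^*)\ge\sqrt D/20-1$. At least half of all $z\in[N]$ are of the second kind.

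Let $\phi_{\mc D}$ be the population loss. Only the first and third terms of~\eqref{eq:loss} depend on $z$. At $q=\bar sp$, the first contributes $\bar s(\|p\|^2-1/N)\ge0$ to $\phi_{\mc D}-\phi_S$. By the Lipschitz property of both terms,
\[
\E[\phi_{\mc D}(\bar\omega)-\phi_S(\bar\omega)]\ge\kappa H\big(\sqrt D/40-3\big)-2 .
\]
Next, $\phi_{\mc D}(\omega_0)\le\tau+C$, and all terms of~\eqref{eq:loss} are nonnegative. The population mean of the first term at $\bar q$ is at least $\tau-\|\bar q\|_1/N$, and $\E\|\bar q\|_1\le\tau+\sqrt N$. Thus
\[
\E\phi_{\mc D}(\bar\omega)-\phi_{\mc D}(\omega_0)\ge\kappa H\big(\sqrt D/40-2\big)-C\log^4n .
\]
Since $\kappa H\ge1$, both right-hand sides are at least $\kappa H\sqrt D/50$. This holds for every sample $S$.

Finally, we undo the scaling. Set
\[
\ell=\frac\alpha{2aH},\qquad f(w,z)=\frac\ell{2H}\,\phi\Big(\omega_0+\frac w\ell,\,z\Big).
\]
Then $f\ge0$ and $(f,\mc D)\in\mc F_0$. If $W_t$ follows~\eqref{eq:zoss}, then $\omega_0+W_t/\ell$ follows ZoSS on $\phi$ with step size $a$ and difference parameter $\nu=\mu/\ell\le2aH/K$. Both quantities in the theorem are therefore at least
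\[
\frac{\kappa\ell\sqrt D}{100}=\frac{\kappa\alpha}{200}\sqrt{\frac{D\,d_0T}{120K\tau}} .
\]
Substituting $D=\Theta(n)$, $\tau=\Theta(n\log^4n)$ and the value of $d_0$ from~\eqref{eq:param} gives the stated bound.\qedwhite

\section{Discussion: Step Length and Future Work}
Derivative-free methods often keep only signs or ranks of the observed values, usually for robustness. Our results give a statistical reason to discard magnitudes, at least when the rounding is randomized so that it preserves the mean.

Rounding also gives an information-theoretic bound, a direction suggested in~\cite[Section 6]{source}. Let $f$ be any loss with values in $[0,1]$, not necessarily convex or Lipschitz, and run~\eqref{eq:bit} with single-example batches. At a common iterate, the functions $h,h'$ of Lemma~\ref{lem:law} for two neighbors satisfy $|h-h'|\le1/n$. The relative entropy between the two steps is then at most $2/n^2$. The chain rule and Pinsker's inequality give $\egen\le\sqrt T/n$ for arbitrary step sizes. This type of argument was used for Langevin dynamics in~\cite{mou}.

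Theorem~\ref{thm:lower} has several limitations. It treats the unprojected forward-difference method with a constant step size and $\mu\le\alpha/K$. Other schedules and much larger smoothing parameters are not covered. We did not optimize the exponent $30$, and we do not know the smallest dimension in which the effect appears. For $Q\ll dn$, our upper and lower bounds on the generalization error do not match.

\section{Conclusion}
On nonsmooth convex losses in high dimension, the factor $\sqrt{d/K}$ in the stability bound of ZoSS reflects real overfitting. It raises the number of evaluations needed for optimal learning from about $dn$ to about $dn^2$. A search that takes steps of data-independent length avoids this cost. It obeys the generalization bound of SGD on smooth losses, and it learns with the budget needed for optimization, up to one logarithmic factor.

\appendix
\section{Proofs}

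\subsection{Proofs of Lemmas~\ref{lem:couple} and~\ref{lem:law}}\label{app:couple}
\paragraph{Proof of Lemma~\ref{lem:couple}.}
Say that a probability measure $\pi$ satisfies $\mathrm{LSI}(\lambda)$ if $\mathrm{Ent}_\pi(g^2)\le\lambda\int\|\nabla g\|^2d\pi$ for all smooth $g$. We use three classical facts.
\begin{itemize}[leftmargin=12pt]
\item The Gaussian measure $\gamma_d$ satisfies $\mathrm{LSI}(2)$.
\item Reweighting by a density with values in $[m_1,m_2]$ multiplies the constant by at most $m_2/m_1$~\cite{holley}.
\item If an absolutely continuous $\pi$ satisfies $\mathrm{LSI}(\lambda)$, then the squared $2$-Wasserstein distance from any $\pi'$ to $\pi$ is at most $\lambda\,\mathrm{KL}(\pi'\|\pi)$~\cite{otto,bgl}.
\end{itemize}
By the first two, $(1+h')\gamma_d$ satisfies $\mathrm{LSI}(6)$. Relative entropy is at most the $\chi^2$-divergence, which here equals
\[
\int\frac{(h-h')^2}{1+h'}\,d\gamma_d\le2\|h-h'\|_{L^2(\gamma_d)}^2 .
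\]
The third fact completes the proof.\qedwhite

\paragraph{Proof of Lemma~\ref{lem:law}.}
For fixed $V_t$ and $J_t$, the difference $\Delta_t$ is an odd function of $U_t$. So $h$ is odd, and the density of $\beta_tU_t$ with respect to $\gamma_d$ is
\[
\frac{1+h(u)}2+\frac{1-h(-u)}2=1+h(u).
\]
Now let the loss belong to $\mc F$. Averaging over $V_t$ and $J_t$,
\[
\E[\Delta_t\mid U_t=u]=\frac{R_{S,\mu}(w+\mu'u)-R_{S,\mu}(w-\mu'u)}{2\mu'}.
\]
This differs from $\ip gu$ by at most $\mu'\|u\|^2/(2\mu)$. The $L^2(\gamma_d)$ norm of that error is at most $\mu'd/\mu\le1/(4n)$.

For fixed $V_t$ and $J_t$, the difference $\Delta_t$ is also $1$-Lipschitz in $U_t$ and has mean zero. Gaussian concentration gives $\P(|\Delta_t|>x)\le2e^{-x^2/2}$. Hence
\[
\E(|\Delta_t|-B/2)_+^2\le\int_0^\infty4x\,e^{-(B/2+x)^2/2}\,dx\le4e^{-B^2/8}=\frac1{(4n)^2}.
\]
By Jensen's inequality, clipping contributes at most $1/(4n)$ in $L^2(\gamma_d)$. This proves the first bound. For the second, write $B\,\E\zeta-g=\int u\,(Bh(u)-\ip gu)\,d\gamma_d(u)$, take the inner product with a unit vector, and apply the Cauchy--Schwarz inequality.\qedwhite

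\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Fix $S$. Consider the limiting iteration, in which $G_t=\frac1K\sum_k\ip{g_k}{U_{t,k}}U_{t,k}$ with $g_k=\nabla f_{J_{t,k}}(W_t)$.

Almost surely, all $n$ losses are differentiable at every iterate. This holds at $W_0$ by assumption. If all $g_k$ vanish, the iterate does not move. If some $g_k\ne0$, then the map $U\mapsto\ip{g_k}UU$ has Jacobian determinant $2\ip{g_k}U^d$, which is nonzero almost everywhere. The next iterate then has a density, and so avoids the null set of nondifferentiability.

If a convex function $F$ is differentiable at $w$, and $w_\mu\to w$ as $\mu\downarrow0$, then
\[
\frac{F(w_\mu+\mu U)-F(w_\mu)}\mu\to\ip{\nabla F(w)}U .
\]
By induction, the iterates of~\eqref{eq:zoss} converge almost surely to those of the limiting iteration. Their norms are at most $\frac\alpha K\sum_{t,k}\|U_{t,k}\|^2$, so the expected errors converge as well. It remains to bound the errors of the limiting iteration.

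There $\E_tG_t=\nabla R_S(W_t)$ and $\E_t\|G_t\|^2\le1+(d+1)/K\le3d/K$. Run it on neighbors $S,S'$ with common randomness, and set $\delta_t=\|W_t-W'_t\|$. The gradients of the $n-1$ shared losses are monotone, so
\[
\E\delta_{t+1}^2\le\E\delta_t^2+\frac{4\alpha}n\E\delta_t+\frac{12\alpha^2d}K .
\]
With $m^2=\max_{t\le T}\E\delta_t^2$, summation gives $m^2\le4\alpha Tm/n+12\alpha^2dT/K$. Hence $m\le4\alpha T/n+4\alpha\sqrt{dT/K}$, which bounds $\egen$. For the training error, fix $\|w\|\le1$ and sum the inequalities
\[
\E\|W_{t+1}-w\|^2\le\E\|W_t-w\|^2-2\alpha\,\E[R_S(W_t)-R_S(w)]+3\alpha^2d/K .
\]
Convexity of $R_S$ then gives the bound for $\bar W_T$.\qedwhite

\subsection{Proofs of Lemmas~\ref{lem:diff} and~\ref{lem:track}}\label{app:aux}
\paragraph{Proof of Lemma~\ref{lem:diff}.}
Write $\Delta=\Delta^y+\Delta'$, where $\Delta^y$ is the difference quotient obtained by moving only $y$. Moving the other coordinates afterwards, we get from~\eqref{eq:lo ss}
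\begin{align*}
|\Delta'|\le{}&\operatorname{avg}_z|U^q_z|+\delta M\tau\|U^q\|+\eta\big(\|U^r\|_1+\|U^v\|_\infty\big)\\
&+3\big(|\ip{\nabla\rho(x)}{U^x}|+\nu\|U^x\|^2\big)+\kappa H\operatorname{avg}_z\big(|\ip{\nabla P_z(v)}{U^v}|+\nu\|U^v\|^2\big),
\end{align*}
where the averages run over the batch. The $L^8$ norm of $\|U^r\|_1+\|U^v\|_\infty$ is at most $CA$. The quantities $\eta A$, $\delta M\tau\sqrt N$, $\nu d_0$ and $\nu D$ are all at most $1$, and $\kappa H\ge1$. Therefore $\|\Delta'\|_{L^8}\le C_1\kappa H$, with $C_1$ independent of $\kappa$.

The term $\Delta^y$ is the difference quotient of $y\mapsto\kappa H|y|+(H|y|+\delta\Gamma)_+$, with $\Gamma=\Gamma(\omega)$ held fixed. So $|\Delta^y|\le2H|U^y|$, which gives the moment bound.

In case (i), this function is $(1+\kappa)H|y|$ plus a constant. Thus $|\Delta^y|\ge H|U^y|$ whenever $yU^y\ge0$, and
\[
\|\Delta\|_{L^2}\ge H/\sqrt2-C_1\kappa H .
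\]
In case (ii), the positive part contributes at most $H|U^y|$, and only on the event $\mc A=\{H(|y|+\nu|U^y|)>\delta|\Gamma|\}$. We have
\[
\E\big[(U^y)^2\mathbf 1_{\mc A}\big]\le\frac{H(|y|+\nu\,\E|U^y|^3)}{\delta|\Gamma|}\le\kappa^2 .
\]
Hence $\|\Delta\|_{L^2}\le(2+C_1)\kappa H$. Both claims follow for small enough $\kappa$.\qedwhite

\paragraph{Proof of Lemma~\ref{lem:track}.}
Put $g(s)=-\dot\theta^*(s)$, let $\bar g_t$ be its average over $[at,at+a]$, and let $e_t=\theta_t-\theta^*(at)$. Then $e_{t+1}=e_t-a(Y_t-\bar g_t)$. For almost every $s$ in this interval, convexity of $\chi_t$ and $F_s$ gives
\[
\ip{\nabla\chi_t(\theta_t)-g(s)}{\theta_t-\theta^*(s)}\ge(\chi_t-F_s)(\theta_t)-(\chi_t-F_s)(\theta^*(s))\ge-2\|\chi_t-F_s\|_\infty .
\]
Replacing $\theta^*(s)$ by $\theta^*(at)$ changes the left-hand side by at most $a(V+b+1)\le3aV$. Averaging over $s$ and expanding the square,
\[
\E\|e_{t+1}\|^2\le\E\|e_t\|^2+4a\xi+10a^2V^2+2ab\,\E\|e_t\| .
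\]
With $m^2=\max_{t\le T}\E\|e_t\|^2$, we obtain $m^2\le a^2+4\tau\xi+10\tau aV^2+2\tau bm$. This implies the claim.\qedwhite

\end{document}
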